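# Dynamic Coresets for Monotonic Kernels: The Exact Exponent for Logistic Regression, Sigmoid and Every Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset of a set $P$ in the unit ball of $\mathbb R^d$ is a weighted subset that preserves the regularized loss $\sum_{p\in P}\big(f(p\cdot x)+\|x\|^2/k\big)$ up to a factor of $1\pm\varepsilon$, for all $\|x\|\le R$. Sampling gives coresets of size proportional to $\varepsilon^{-2}$. We determine the best exponent of $1/\varepsilon$ in the memory needed to maintain a coreset under insertions and deletions, allowing polynomial dependence on $d$. We give: (i) A lower bound of $2/(1+\theta)$ for every non-polynomial Lipschitz $f$, where $\theta\in[0,1]$ measures how far $f$ continues into the complex plane. It also holds without deletions, if the summary may not depend on the order of the input. (ii) A generic algorithm that attains this exponent by reweighting a uniform sample. (iii) For logistic regression and the sigmoid, a polynomial-time implementation and the exact exponent $\max\{1,\,2\pi/(\pi+4\arctan(\pi/R))\}$. (iv) A proof that for these two losses and every $R>\pi$, insertion-only streams admit a strictly smaller exponent.

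## 1 Introduction

A training set that does not fit in memory has to be replaced by a summary. Tolochinsky, Jubran and Feldman [22] showed that for a general monotonic loss no proper subset will do, and that small subsets exist once the loss is regularized. They were motivated by streaming, parallel and distributed data. This paper asks how small the summary can be in such systems.

**Challenges.** Three requirements interact.

**(i) Accuracy.** A random sample needs about $\varepsilon^{-2}$ points, so every extra digit of accuracy costs a factor of one hundred.

**(ii) Deletions.** Records expire or are withdrawn. The known method for beating sampling repeatedly discards a carefully chosen half of the data, and its choices are invalidated when points are removed.

**(iii) Order.** When many machines contribute data, one would like the summary to be independent of how the data was split and ordered. Repeated halving does not have this property.

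### 1.1 Coresets

Fix a function $f$, a radius $R>0$ and a regularization parameter $k\in(0,\infty]$. The loss of a point $p$ in the unit ball for a query $\|x\|\le R$ is
$$c_k(p,x)=f(p\cdot x)+\|x\|^2/k .$$
This is the setting of the logistic regression theorem of [22]. We assume that $f$ is Lipschitz on $[-R,R]$ and that $c_k$ is bounded below by a positive constant. Monotonicity will not be needed.

### 1.2 Our contribution

**(i)** We attach to $f$ and $R$ an *aperture* $\theta\in[0,1]$. For non-polynomial $f$, every algorithm that supports deletions, or that ignores the order of its input, has memory exponent at least $2/(1+\theta)$. This covers arbitrary data structures; see Theorem 7.

**(ii)** One generic algorithm meets both requirements and attains this exponent. It outputs a uniform sample in which each weight is changed by at most 50%; see Algorithm 1 and Theorem 10.

**(iii)** For logistic regression and the sigmoid the algorithm runs in polynomial time; see Theorem 11. The optimal exponent takes the following values.

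| $R$ | $\le\pi$ | $4$ | $6$ | $10$ | $100$ |
|---|---|---|---|---|---|
| exponent | $1$ | $1.082$ | $1.239$ | $1.441$ | $1.923$ |

**(iv)** For these losses and every $R>\pi$, each of the two requirements costs a polynomial factor; see Theorem 12. We do not determine the exact exponent when both requirements are dropped.

### 1.3 Related Work

The sampling bounds of [22] were followed by [20, 4]. Alishahi, Munteanu, Omlor and Phillips [3] settled the dimension-free sample size up to logarithmic factors. All these bounds are quadratic in $1/\varepsilon$. Coresets for logistic regression under deletions are given in [17], also by importance sampling.

Karnin and Liberty [13] use discrepancy to obtain $O(\sqrt d/\varepsilon)$ points when the Taylor series of $f$ converges beyond radius $R$. For logistic regression this means $R<\pi$, and their streaming version is insertion-only. Bulanek et al. [6] answer linear queries under deletions through a matrix factorization whose cost involves the $\ell_1$ norms of the feature vectors. For the features $p^{\otimes j}$ these norms can be $d^{j/2}$. We need only Euclidean norms.

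Several of our tools have a history. Edmonds, Nikolov and Ullman [10] built hard distributions from the dual of the approximate $\gamma_2$ norm, for local privacy. Reducing a matrix problem to one-variable approximation goes back to Razborov [19], and the link between approximation and analyticity in a strip to Bernstein [2]. Approximations of the sigmoid with controlled coefficients appear in [21]. Our weights are a sketched form of calibration weights [8] and control functionals [18]. Lemma 15 adapts a computation of entangling rates from [9].

### 1.4 Paper Organization

Section 2 gives the definitions. Section 3 presents the lower bound, Section 4 the algorithm, and Section 5 the applications. The proofs are in Appendices A–D, and the results that they cite are stated in Appendix E.

## 2 Preliminaries

The input $P$ is a multiset of $n$ points from a finite subset $U$ of the unit ball, such as a grid. We identify a multiset with its vector of multiplicities. The letters $C,c$ denote positive constants. In statements about $f$ they may depend on $f,R,k$ and the exponents involved.

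**Definition 1 ($\varepsilon$-coreset).** A set $Q$ of points of $P$ with weights $u\ge0$ is an *$\varepsilon$-coreset* if for all $\|x\|\le R$,
$$\Big|\sum_{q\in Q}u(q)c_k(q,x)-\sum_{p\in P}c_k(p,x)\Big|\le\varepsilon\sum_{p\in P}c_k(p,x).$$

**Definition 2 (Memory exponent).** Consider randomized one-pass algorithms on streams of at most $M$ updates. Memory is the number of bits kept between updates.

- A *dynamic* algorithm accepts insertions, and deletions of points that are present.
- An *order-oblivious* algorithm need only accept insertions. For each fixing of its random string, its memory content depends only on the multiset inserted so far.

Put $L=d+\log_2(2|U|M/\varepsilon)$. A number $a$ is *achievable* if there is $C$ such that, for all $d,U,M$ and $\varepsilon\in(0,1)$, some algorithm with $\varepsilon^{-a}L^C$ bits outputs an $\varepsilon$-coreset of the final multiset with probability at least $2/3$. The *exponent* of a model is the infimum of its achievable numbers.

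For $0<\vartheta\le1$, the *lens* $\mathcal L_\vartheta$ is the image of the strip $|\operatorname{Im}z|<\pi\vartheta/4$ under $\tanh$. It is bounded by two circular arcs that join $-1$ to $1$ through the points $\pm i\tan(\pi\vartheta/4)$. In particular, $\mathcal L_1$ is the unit disk.

**Definition 3 (Aperture).** Let $F(t)=f(Rt)$ on $[-1,1]$. The *aperture* $\theta=\theta(f,R)$ is the supremum of the $\vartheta\in(0,1]$ for which $F$ extends to a bounded holomorphic function on $\mathcal L_\vartheta$. It is $0$ if there is no such $\vartheta$.

The link between apertures and memory is a norm on loss matrices. Rows are indexed by a finite query set $X$, and columns by $U$. Let $\|A\|_\infty$ be the largest absolute entry of $A$. Let $\gamma_2(B)$ be the least $\gamma$ such that $B(x,p)=\psi_x\cdot\phi_p$ for vectors with $\|\psi_x\|\le\gamma$ and $\|\phi_p\|\le1$.

**Definition 4 (Splitting cost).** For $m\ge1$,
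$$\Gamma_A(m)=\min_B\big\{\gamma_2(B)+\sqrt m\,\|A-B\|_\infty\big\}.$$

The function $\Gamma_A$ is non-decreasing and lies between $\|A\|_\infty$ and $\sqrt m\|A\|_\infty$. It satisfies $\Gamma_A(bm)\le\sqrt b\,\Gamma_A(m)$ for $b\ge1$.

We write $\Gamma_f$ for the matrix $f(p\cdot x)$, with $X$ in the ball of radius $R$. The regularizer changes $\Gamma_f$ by at most $R^2/k$.

## 3 Lower Bounds

**Hiding a signal in noise.** The dual of Definition 4 assigns to each query $x$ a distribution of signed points. We draw a random $x$ and about $m$ points from its distribution, and mix them with $m$ noise points that do not depend on $x$. The loss at $x$ is correlated with the sum of the signs.

A small summary cannot reproduce this correlation. A point that barely affects the summary is masked by the noise. The points that affect it strongly are rare and are chosen without knowledge of $x$, so their signs cancel.

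**Lemma 5.** Let $A\in\mathbb R^{X\times U}$, and let $m\ge3$ and $t\ge1$ be integers. Suppose that a dynamic or order-oblivious algorithm with $t$ bits estimates $\sum_{p\in P}A(x,p)$ within $\varepsilon|P|$. Assume that it succeeds with probability at least $2/3$, for each stream of at most $2|U|m^5$ updates and each query $x$ given after the stream. Then, for an absolute constant $C$,
$$\Gamma_A(m)\le C\big(\varepsilon m+\sqrt{\log m}\;\Gamma_A(t)\big).$$

**From matrices to the complex plane.** By Lemma 5, small memory forces $\Gamma_f$ to grow slowly. Averaging a factorization over correlated Gaussian vectors then produces a holomorphic function close to a smoothed copy of $F$. We choose the vectors so that the smoothing can be inverted exactly.

**Lemma 6.** Let $0<\kappa<1/2$. Suppose that $\Gamma_f(m)\le m^\kappa\big(d+\log_2(2|U|m)\big)^C$ for all $d,U,X$ and $m$. Then $\theta\ge1-2\kappa$.

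**Theorem 7.** If $f$ is not a polynomial on $[-R,R]$, then in either model every achievable $a$ satisfies $a\ge 2/(1+\theta)$. This holds even if the algorithm need only estimate the loss of one query, given after the stream, up to a factor of $1\pm\varepsilon$.

## 4 Coresets for Lipschitz Functions

### 4.1 Splitting the loss

We approximate $F$ by a power series with small coefficients, even when its own Taylor series diverges. The resulting bound matches Lemma 6.

**Lemma 8.** If $0<\vartheta<\theta$, then for every $m\ge2$ there is a real power series $h(t)=\sum_l h_lt^l$ with
$$\sum_l|h_l|+\sqrt m\max_{[-1,1]}|F-h|\le Cm^{(1-\vartheta)/2}\log^2m .$$
The same quantity bounds $\Gamma_f(m)$, for all $d,U$ and $X$.

### 4.2 From a splitting to a coreset

**Intuition behind Algorithm 1.** Write $A=B+E$ with $B(x,p)=\psi_x\cdot\phi_p$. A uniform sample handles the small matrix $E$. Its error on $B$ is governed by one vector: the difference between the mean of $\phi$ over $P$ and over the sample. This vector is short, so a linear sketch estimates it very accurately. We cancel it by perturbing the weights of a second sample, using ridge regression to keep the perturbation small. The two samples then exchange roles.

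**Algorithm 1: Calibrated-Coreset$(\phi,m)$**

*Input:* a stream, vectors $\phi_p$ of norm at most 1, and an integer $m\ge1$.
*Output:* a weighted set $(Q,u)$.

1. Set $\ell=\lceil\ln(400|X||U|)\rceil$ and $s=C_0m\ell$, for a large constant $C_0$. Draw a random sign matrix $G$ with $s$ rows, as in Fact 18.
2. During the stream maintain $n=|P|$, the vector $y=\sum_{p\in P}G\phi_p$, and $2s$ independent samplers (Fact 19).
3. At the end obtain two uniform samples $S_1,S_2$ of $P$, of size $s$ each.
4. For $i=1,2$ set
$$\hat r_i=G^\top\Big(\frac yn-\frac1s\sum_{q\in S_i}G\phi_q\Big),\qquad H_i=\frac Im+\frac1s\sum_{q\in S_i}\phi_q\phi_q^\top .$$
5. Give each $q\in S_i$ the weight $u(q)=\frac n{2s}\big(1+\phi_q\cdot H_i^{-1}\hat r_{3-i}\big)$.
6. Return $Q=S_1\cup S_2$, with repetitions, and $u$.

**Lemma 9.** Let $A=B+E$, with $B(x,p)=\psi_x\cdot\phi_p$, $\|\psi_x\|\le\gamma$ and $\|E\|_\infty\le\delta$. With probability at least $0.9$, all weights lie in $[\frac n{4s},\frac{3n}{4s}]$ and
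$$\max_{x\in X}\Big|\sum_{q\in Q}u(q)A(x,q)-\sum_{p\in P}A(x,p)\Big|\le n\Big(\frac\gamma m+\frac\delta{\sqrt m}\Big).$$
The algorithm is dynamic and order-oblivious. For an optimal splitting it can be implemented with $m\log^{O(1)}(2|X||U|Mm)$ bits and error at most $2n\Gamma_A(m)/m$.

**Theorem 10 (Main theorem).** Algorithm 1 achieves every $a>2/(1+\theta)$. Hence, if $f$ is not a polynomial on $[-R,R]$, the dynamic and the order-oblivious exponents both equal
$$\frac2{1+\theta(f,R)}.$$

**Discussion.** In these models the exponent of sampling can be beaten exactly when $F$ is bounded and holomorphic on some lens. Infinite differentiability does not suffice. Moreover, no other kind of summary has a better exponent than a positively weighted subset.

## 5 Example Applications: Sigmoid and Logistic Regression

**Overview of Theorems 11–12.** The singularities of $1/(1+e^{-t})$ and $\ln(1+e^t)$ are the odd multiples of $i\pi$. The aperture is therefore set by the lens whose boundary passes through $\pm i\pi/R$. Halving, which sees the data before it decides what to keep, can go beyond this lens.

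**Theorem 11.** Let $f(t)=1/(1+e^{-t})$ or $f(t)=\ln(1+e^t)$. In both models the exponent is $1$ for $R\le\pi$, and
$$\alpha(R)=\frac{2\pi}{\pi+4\arctan(\pi/R)}\qquad\text{for }R>\pi .$$
Every larger exponent is achieved with update and output time polynomial in $L$ and $1/\varepsilon$, given $O(\log(2/\varepsilon))$ coefficients that do not depend on the data or on $d$.

For the sigmoid with $k<\infty$ and queries in all of $\mathbb R^d$, the exponent is $2$.

**Theorem 12.** Let $f$ be as in Theorem 11 and let $R>\pi$. For $0<\vartheta<1$ put
$$\beta(\vartheta)=\max_{v\ge0}\frac{\sinh\vartheta v}{\cosh v}.$$
If $\beta(\vartheta)<\pi/R$, then a deterministic insertion-only algorithm maintains an $\varepsilon$-coreset in $\varepsilon^{-2/(1+\vartheta)}L^{O(1)}$ bits. For some such $\vartheta$ we have $2/(1+\vartheta)<\alpha(R)$.

For example, $\beta(2/3)=1/2$. So at $R=6$ the insertion-only exponent is at most $1.2$, whereas $\alpha(6)\approx1.239$.

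**Other functions.** Only the aperture has to be computed. The exponential loss and the Gaussian distribution function are entire, so they have exponent $1$ for every $R$. The regularized hinge loss has exponent $2$ for every $R>1$.

## 6 Conclusion

The memory exponent of a dynamic or order-oblivious coreset is determined by one angle in the complex plane, and a reweighted uniform sample attains it. Our results concern exponents for fixed $f,R,k$, and we have not optimized the powers of $L$. The main open problem is the exact offline exponent of logistic regression for $R>\pi$, which Theorem 12 only bounds from above.

## A Memory Bounds the Splitting Cost

This section proves Lemma 5. By scaling we assume $\|A\|_\infty=1$. For a random variable $\xi$ we write $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$.

### A.1 The hard input

By duality in Definition 4, there is a matrix $D$ with
$$\sum_{x,p}|D(x,p)|\le1,\qquad\langle D,B\rangle\le\frac{\gamma_2(B)}{\sqrt m}\ \text{ for all }B,\qquad\langle D,A\rangle=\frac{\Gamma_A(m)}{\sqrt m}.$$
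Take $\nu_0,\lambda_0$ from Fact 16(i). Let $\nu$ be the average of $\nu_0$ and a probability vector that dominates the row sums of $|D|$. Define $\lambda$ in the same way from $\lambda_0$ and the column sums. Discard indices of zero mass.

Put $\lambda_x(p)=|D(x,p)|/\nu(x)$ and $\sigma_x(p)=\operatorname{sign}D(x,p)$. For $x\sim\nu$ and every $z\in\mathbb R^U$,
$$\sum_p\lambda_x(p)\le2,\qquad\mathbb E\lambda_x(p)\le2\lambda(p),\qquad\mathbb E\Big(\sum_p\sigma_x(p)\lambda_x(p)z_p\Big)^2\le\frac4m\sum_p\lambda(p)z_p^2.\tag{1}$$

Draw $x\sim\nu$. Given $x$, draw independent Poisson variables $V_p$ of mean $m\lambda_x(p)$ and $Z_p$ of mean $m\lambda(p)$. The input is $T=V+Z$. Given $x$, its size $|T|$ is Poisson with mean at most $3m$. Let
$$\Sigma=\sum_p\sigma_x(p)\big(V_p-m\lambda_x(p)\big),\qquad\text{so that }\|\Sigma\|_2\le\sqrt m .$$
We will use the following identity, valid for a Poisson variable $N$ of mean $\mu$:
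$$\mathbb E[N\varphi(N)]=\mu\,\mathbb E\varphi(N+1).\tag{2}$$

**Lemma 13.** Let $\mathsf S$ be a map with at most $2^\tau$ values. Suppose that one of the following holds.

- **(D)** $\mathsf S$ is defined on $\mathbb Z_K^U$, and $\xi$ is a function of $(\mathsf S(Y+T),Y,x)$, where $Y\in\mathbb Z_K^U$ is uniform and independent of $(x,V,Z)$.
- **(O)** $\mathsf S$ is defined on multisets, $\mathsf S(v+v')$ is determined by $\mathsf S(v)$ and $v'$, and $\xi$ is a function of $(\mathsf S(T),x)$.

Then $|\mathbb E\,\xi\Sigma|\le13\sqrt\tau\,\|\xi\|_2$.

*Proof.* **Step 1: one extra point has little effect.** Fix $w$, and let $\mathsf P_w$ be the law of $\mathsf S(w+Z)$. Let $e_p$ be the multiset $\{p\}$. By (2), $\mathsf P_{w+e_p}$ has density
$$\rho_p(w,z)=\frac{\mathbb E[Z_p\mid\mathsf S(w+Z)=z]}{m\lambda(p)}$$
with respect to $\mathsf P_w$.

The $Z_p$ are independent, so $\sum_pI(Z_p;\mathsf S(w+Z))\le\tau$. A law of mean $\rho\mu$ has relative entropy at least $\mu(\rho\ln\rho-\rho+1)\ge\mu(\sqrt\rho-1)^2$ from the Poisson law of mean $\mu$. This is the Donsker–Varadhan inequality with the test function $N\ln\rho$. Hence
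$$\sum_pm\lambda(p)\,\mathbb E_{z\sim\mathsf P_w}\big(\sqrt{\rho_p(w,z)}-1\big)^2\le\tau.\tag{3}$$

Let $g(\rho)=\min(\rho,4)-1$ and $b(\rho)=\max(0,1-4/\rho)$, with $b(0)=0$. Then
$$\rho-1=g(\rho)+\rho\,b(\rho),\qquad g(\rho)^2\le9(\sqrt\rho-1)^2,\qquad\rho\,b(\rho)^2\le4(\sqrt\rho-1)^2.\tag{4}$$

**Step 2: coefficients that do not depend on the query.** In case (D) put $W=Y+V$ and $W^p=W-e_p$. In case (O) put $W=W^p=0$. Define
$$g_p=g\big(\rho_p(W,\mathsf S(W+Z))\big),\qquad b_p=b\big(\rho_p(W^p,\mathsf S(W^p+e_p+Z))\big).$$
In both cases $W$, $Z$ and $(x,V)$ are independent. So the family $(g_p,b_p)_p$ is independent of $(x,V)$. By (3) and (4),
$$\sum_p\lambda(p)\mathbb Eg_p^2\le9\tau/m,\qquad\sum_p\lambda(p)\mathbb Eb_p^2\le4\tau/m.\tag{5}$$

**Step 3: rewriting the correlation.** A superscript $+p$ will mean that $V$ is replaced by $V+e_p$. Condition on $x$ and $V$, and in case (D) also on $Y$. There is then a single function $\Psi$ with
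$$\xi=\Psi(\mathsf S(W+Z)),\qquad\xi^{+p}=\Psi(\mathsf S(W+e_p+Z)).$$
In case (O) this uses the assumption on $\mathsf S$. Also $b_p^{+p}=b(\rho_p(W,\mathsf S(W+e_p+Z)))$. The first identity in (4) therefore gives
$$\mathbb E_Z[\xi^{+p}-\xi]=\mathbb E_Z\big[\xi g_p+(\xi b_p)^{+p}\big].$$
Applying (2) to $V_p$, once in each direction, we get
$$\begin{aligned}\mathbb E\,\xi\Sigma&=\mathbb E\sum_pm\sigma_x(p)\lambda_x(p)(\xi^{+p}-\xi)\\&=\mathbb E\,\xi\Big[m\sum_p\sigma_x(p)\lambda_x(p)(g_p+b_p)+\sum_p\sigma_x(p)\big(V_p-m\lambda_x(p)\big)b_p\Big].\end{aligned}$$
By independence, (1) and (5), the first term in the brackets has norm at most $10\sqrt\tau$. The second has squared norm $\sum_pm\,\mathbb E\lambda_x(p)\,\mathbb Eb_p^2\le8\tau$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Lemma 5

**Reducing the variance.** Let $B(x,p)=\psi_x\cdot\phi_p$ be optimal for $\Gamma_A(t)$, with $\gamma=\gamma_2(B)$ and $\delta=\|A-B\|_\infty$. By adding a coordinate, assume $\|\phi_p\|=1$.

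For independent standard Gaussian vectors $z_1,\dots,z_t$ put $h_j(p)=\operatorname{sign}(z_j\cdot\phi_p)$, and let
$$\tilde B(x,p)=\frac{\sqrt{\pi/2}}t\sum_{j=1}^t(z_j\cdot\psi_x)h_j(p).$$
Then $\mathbb E\tilde B=B$, and every entry of $\tilde B$ has variance at most $\pi\gamma^2/(2t)$. Define
$$\zeta=\sum_p(A-\tilde B)(x,p)\big(T_p-\mathbb E[T_p\mid x]\big).$$
The variance of a Poisson variable equals its mean, and $\mathbb E|T|\le2m$. Hence
$$\|\zeta\|_2\le2\sqrt{m/t}\;\Gamma_A(t),\qquad\mathbb E\,\zeta\Sigma=m\langle D,A-B\rangle\ge\sqrt m\,\big(\Gamma_A(m)-\gamma\big).\tag{6}$$

**Estimating $\zeta$ from a summary.** Put $K=m^5$. Let $\mathsf S(v)$ consist of the states of $O(\log m)$ independent copies of the algorithm after inserting $v$ in a fixed order, together with the $t$ residues $h_j\cdot v\bmod K$. It has $\tau=O(t\log m)$ bits.

In the order-oblivious case we use $\mathsf S(T)$. In the dynamic case we use $\mathsf S((Y+T)\bmod K)$ and continue the stream by deleting $Y$. Unless a coordinate wraps around, this stream is legal and leaves $T$. On illegal streams the output may be arbitrary.

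Let $\xi$ be $\zeta$ with two substitutions:

- $\sum_pA(x,p)T_p$ is replaced by the median answer, clipped to $[-10m,10m]$.
- Each $h_j\cdot T$ is replaced by its residue modulo $K$ of least absolute value.

For each fixing of the coins and of the $z_j$, Lemma 13 applies to $\xi$. Thus
$$|\mathbb E\,\xi\Sigma|\le\min(13\sqrt\tau,\sqrt m)\,\|\xi\|_2.\tag{7}$$

Call an outcome *bad* if $|T|>10m$, a coordinate wraps around, or the median fails. This has probability $O(m^{-4})$. On all other outcomes $|\xi-\zeta|\le10\varepsilon m$. Also $(\mathbb E|\xi-\zeta|^4)^{1/4}\le Cm(1+\gamma)$. By Hölder's inequality,
$$\|\xi-\zeta\|_2\le10\varepsilon m+C(1+\gamma).$$
Combining (6) and (7) gives
$$\sqrt m\,\big(\Gamma_A(m)-\gamma\big)\le13\sqrt\tau\,\|\zeta\|_2+2\sqrt m\,\|\xi-\zeta\|_2 .$$
Since $1$ and $\gamma$ are both at most $\Gamma_A(t)$, the lemma follows. ∎

## B The Splitting Cost and the Aperture

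### B.1 Technical Claims

Fix a smooth, real, even function $\chi$ supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\omega-j)=1$. Let $w(z)=\frac1{2\pi}\int\chi(\omega)e^{i\omega z}d\omega$. This function is entire, and integration by parts gives
$$|w(z)|\le C(1+|z|)^{-2}\qquad\text{for }|\operatorname{Im}z|\le2.\tag{8}$$
For a bounded continuous function $g$ on $\mathbb R$ define
$$g_j(z)=\int_{\mathbb R}g(y)\,e^{ij(z-y)}w(z-y)\,dy.\tag{9}$$
Then $\sum_jg_j=g$ in the sense of tempered distributions.

**Lemma 14.** Let $0<b\le1$.

(i) If $g$ is holomorphic with $|g|\le1$ on $|\operatorname{Im}z|<b$, then $|g_j(z)|\le Ce^{(|\operatorname{Im}z|-b)|j|}$ for $|\operatorname{Im}z|\le1$. This holds for any entire $w$ that satisfies (8).

(ii) If $\sup_{\mathbb R}|g_j|\le C(1+|j|)^Ce^{-b|j|}$ for all $j$, then $g$ extends to a bounded holomorphic function on $|\operatorname{Im}z|<b'$, for every $b'<b$.

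*Proof.* For (i), move the contour in (9) to $\operatorname{Im}y=-b'\operatorname{sign}j$ and let $b'\uparrow b$.

For (ii), the spectrum of $g_j$ lies in $[j-1,j+1]$. By the Paley–Wiener and Phragmén–Lindelöf theorems, $|g_j(z)|\le e^{(|j|+1)|\operatorname{Im}z|}\sup_{\mathbb R}|g_j|$. So $\sum_jg_j$ converges uniformly on the smaller strip. ∎

From now on $g(y)=F(\tanh y)$.

### B.2 Proof of Lemma 8

Put $b=\pi\vartheta/4$ and $J=\lceil\frac2\pi\ln m\rceil$. Let $\bar g=\sum_{|j|\le J}g_j$, which is real on $\mathbb R$. By Lemma 14(i), $|g-\bar g|\le Cm^{-\vartheta/2}$ on $\mathbb R$. The same lemma, with Cauchy's estimate on disks of radius $1/(10J)$, gives
$$|\bar g'(z)|\le\Lambda:=Cm^{(1-\vartheta)/2}\log m\qquad\text{for }|\operatorname{Im}z|\le\pi/4 .$$

Let $r=1-1/m$ and $h(z)=\bar g(\operatorname{artanh}rz)$. This function is holomorphic near the closed unit disk. Since $F$ is Lipschitz, $|F-h|\le C/m+Cm^{-\vartheta/2}$ on $[-1,1]$.

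On the unit circle, $|h'(z)|\le\Lambda/|1-r^2z^2|$. Hardy's inequality for $H^1$ gives
$$\sum_{l\ge1}|h_l|\le\frac12\int_0^{2\pi}|h'(e^{i\varphi})|\,d\varphi\le C\Lambda\log m .$$
Also $|h_0|\le C$. Finally, $(p\cdot x/R)^l=p^{\otimes l}\cdot(x/R)^{\otimes l}$. So the matrix $h(p\cdot x/R)$ has $\gamma_2$ norm at most $\sum_l|h_l|$. ∎

### B.3 Proof of Lemma 6

Fix $j\ne0$, and put $r=2j^2$ and $m=e^{\pi|j|/2}$. We bound $g_j$.

**An exact convolution.** For $y\in\mathbb R$, let $v,v'$ be standard Gaussian vectors in $\mathbb R^r$ with coordinatewise correlation $\tanh y$. Consider the intraclass correlation of Fisher [11],
$$t=\frac{2\,v\cdot v'}{\|v\|^2+\|v'\|^2}.$$
The vectors $v\pm v'$ are independent, with coordinate variances $2(1\pm\tanh y)$. Hence
$$\operatorname{artanh}t=\ln\frac{\|v+v'\|}{\|v-v'\|}=y+N,$$
where $2N$ is the logarithm of a ratio of independent $\chi^2_r$ variables. By the product formula for the Gamma function, $\mathbb Ee^{i\omega N}=1/\Pi(\omega)$, where
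$$\Pi(\omega)=\prod_{l\ge0}\Big(1+\frac{\omega^2}{(r+2l)^2}\Big).$$
For complex $\omega$ we have $|\Pi(\omega)|\le e^{|\omega|^2/r}$. So $\Pi$ and its first two derivatives are bounded on $[j-1,j+1]$, uniformly in $j$.

It follows that the inverse Fourier transform $\tilde w$ of $\chi(\omega)\Pi(j+\omega)$ satisfies (8), uniformly in $j$. Put $\tilde g(y)=\mathbb Eg(y+N)=\mathbb EF(t)$. Comparing the Fourier transforms of the convolution kernels gives
$$g_j(z)=\int\tilde g(y)\,e^{ij(z-y)}\tilde w(z-y)\,dy\qquad(z\in\mathbb R).\tag{10}$$

**Realizing $t$ as a dot product.** Let $a=(r-\|v\|^2)/(r+\|v\|^2)$, and define $a'$ from $v'$ in the same way. Put
$$\bar p(v)=\frac v{\|v\|}\otimes\sqrt{1-a^2}\,(1,a,\dots,a^{r-1}).$$
This point lies in the unit ball of dimension $d=r^2$. Summing a geometric series gives $\bar p(v)\cdot\bar p(v')=t\,(1-(aa')^r)$.

We have $|a|\le1/2$ unless $\|v\|^2\notin[r/3,3r]$, an event of probability at most $2e^{-cr}$. Let $U$ be an $e^{-r}$-net of the ball with $\log|U|=O(r^3)$, and let $p(v)\in U$ be nearest to $\bar p(v)$. Since $F$ is Lipschitz, uniformly in $y$,
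$$\big|\mathbb EF(p(v)\cdot p(v'))-\tilde g(y)\big|\le Ce^{-cr}.\tag{11}$$

**Averaging the factorization.** Take $X=RU$. By assumption, $\Gamma:=\Gamma_f(m)\le C|j|^Cm^\kappa$. Let $B(x,p)=\psi_x\cdot\phi_p$ be optimal.

Expand the vector-valued functions $\psi_{Rp(v)}$ and $\phi_{p(v)}$ in orthonormal Hermite polynomials, with coefficients $\hat\psi_{\mathbf n}$ and $\hat\phi_{\mathbf n}$. Then
$$\mathbb EB(Rp(v),p(v'))=h(\tanh y),\qquad h(z)=\sum_{\mathbf n}(\hat\psi_{\mathbf n}\cdot\hat\phi_{\mathbf n})z^{|\mathbf n|}.$$
By Cauchy–Schwarz and Parseval, $|h|\le\Gamma$ on the unit disk. By (11), $|\tilde g-h\circ\tanh|\le\Gamma/\sqrt m+Ce^{-cr}$ on $\mathbb R$.

Substitute this in (10), and apply Lemma 14(i) to $h\circ\tanh$ with $b=\pi/4$. We get
$$\sup_{\mathbb R}|g_j|\le C\big(\Gamma e^{-\pi|j|/4}+\Gamma/\sqrt m+e^{-cr}\big)\le C|j|^Ce^{-(1-2\kappa)\pi|j|/4}.$$
Lemma 14(ii) now gives $\theta\ge1-2\kappa$. ∎

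## C Analysis of Algorithm 1

*Proof of Lemma 9.* Assume first that sampling and arithmetic are exact. Let $\mu$ and $\mu_1$ denote averaging over $P$ and over $S_1$. Write $r=(\mu-\mu_1)\phi$, so that $\hat r:=\hat r_1=G^\top Gr$. Write $H=H_2$ and $\|z\|_H^2=z^\top Hz$.

The error at $x$, divided by $n$, is the average of
$$\Delta=(\mu_1-\mu)A(x,\cdot)+\frac1s\sum_{q\in S_2}A(x,q)\,\phi_q\cdot H^{-1}\hat r$$
and the same expression with the samples exchanged. Put $e_x=\frac1s\sum_{q\in S_2}E(x,q)\phi_q$. Since $\frac1s\sum_{q\in S_2}B(x,q)\phi_q=(H-I/m)\psi_x$, we have
$$\Delta=\psi_x\cdot(\hat r-r)-\tfrac1m(H^{-1}\psi_x)\cdot\hat r+(\mu_1-\mu)E(x,\cdot)+(H^{-1}e_x)\cdot\hat r.\tag{12}$$

**Concentration.** Each basic estimate below fails with probability at most $e^{-\ell}$.

Let $H_0=\mu(\phi\phi^\top)+I/m$. Apply Fact 20, on the span of the $\phi_p$, to the matrices $H_0^{-1/2}(\phi_q\phi_q^\top+I/m)H_0^{-1/2}$. Their norm is at most $m+1$, so we get $H_0\preceq2H$. Fix such an $S_2$. By McDiarmid's inequality, $\|r\|\le C\sqrt{\ell/s}$.

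Let $z$ be a vector that does not depend on $S_1$ or $G$. Fact 18 and Bernstein's inequality give
$$|z\cdot(\hat r-r)|\le\frac{C\ell}s\|z\|,\qquad|z\cdot r|\le C\sqrt{\frac{\ell\,z^\top H_0z}s}+\frac{C\ell}s\|z\|.$$
We have $\|z\|\le\sqrt m\|z\|_H$. So for large $C_0$,
$$|z\cdot(\hat r-r)|\le\frac{\|z\|}{4m},\qquad|z\cdot\hat r|\le\frac{\|z\|_H}{2\sqrt m}.\tag{13}$$

**The weights.** For $q\in U$ we have $\|H^{-1}\phi_q\|_H\le\sqrt m$. By (13), $|\phi_q\cdot H^{-1}\hat r|\le1/2$.

**The error.** By (13), the first two terms of (12) are at most $\gamma/(4m)$ and $\gamma/(2m)$ in absolute value. The third is at most $\delta/(2\sqrt m)$ by Hoeffding's inequality. For the fourth, let $z=H^{-1}e_x$. Then
$$\|z\|_H^2=\frac1s\sum_{q\in S_2}E(x,q)\,(z\cdot\phi_q)\le\delta\|z\|_H,$$
so this term is also at most $\delta/(2\sqrt m)$.

Over both samples we used at most $20|X||U|$ estimates, so all hold with probability at least $0.95$. Taking $\eta=1/(40s)$ in Fact 19 loses at most another $0.05$.

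**Memory.** We may take $\phi_p\in\mathbb R^{|U|}$, and we store only the seed of $G$. Round each $G\phi_p$ to $O(\log(s|U|))$ bits per coordinate before adding it to $y$. This changes each $\phi_q\cdot H^{-1}\hat r$ by at most $1/(4m)$. The weights stay positive, and the error grows by at most $n\|A\|_\infty/m\le n\Gamma_A(m)/m$.

Apart from the seeds, the stored state is a linear function of the multiplicities. So the algorithm is dynamic and order-oblivious. ∎

## D Main Proofs

### D.1 Proof of Theorem 7

The loss is bounded, so a $(1\pm\varepsilon)$ estimate has additive error $O(\varepsilon n)$.

**Case (i): $\theta<1$.** It suffices to consider an achievable $a\in[1,2)$. Choose $a<a'<2$ and put $\kappa=1-1/a'$. Apply Lemma 5 to the matrix $c_k$ with $\varepsilon=m^{-1/a'}$. With $\bar L=d+\log_2(2|U|m)$, the memory is at most $\bar L^Cm^{a/a'}$. The properties listed after Definition 4 then give, for all real $m\ge1$,
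$$\Gamma_f(m)\le\bar L^C\big(m^\kappa+\Gamma_f(m^{a/a'})\big).$$
Iterate this $i$ times, where $i$ is a constant with $(a/a')^i\le2\kappa$. Finish with the trivial bound $\Gamma_f(m')\le C\sqrt{m'}$. We obtain $\Gamma_f(m)\le\bar L^Cm^\kappa$.

By Lemma 6, $\theta\ge2/a'-1$. Now let $a'\downarrow a$.

**Case (ii): $\theta=1$.** We must show $a\ge1$. Let $C_1$ be the constant in Definition 2. Fix $j\ge3$, and for $0<\eta\le1/j$ let
$$\Phi(t)=\sum_{i=0}^j(-1)^i\binom jiF(i\eta t).$$
Then $\Phi(t)=O(|t|^j)$ near $0$. The Taylor series of $F$ has a nonzero term of some degree $l\ge j$, and $\sum_i(-1)^i\binom jii^l\ne0$ for such $l$. So we can choose $\eta$ with $\Phi(1)\ne0$.

For large $d$, let $U$ consist of $N=\lfloor d^{j/4}\rfloor$ unit vectors whose pairwise dot products are at most $d^{-1/3}$ in absolute value. Random vectors have this property. For $P\subseteq U$ and $p_0\in U$,
$$\sum_{p\in P}\Phi(p\cdot p_0)=\Phi(1)\,\mathbf 1[p_0\in P]+o(1).$$
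The left side is a fixed combination of the losses at the queries $i\eta Rp_0$. The regularizer cancels because $j\ge3$.

With $\varepsilon=c/N$, a constant number of copies of the algorithm therefore decide whether $p_0\in P$. By Fact 21, $N=O(N^ad^{C_1})$, so $a\ge1-4C_1/j$. Let $j\to\infty$. ∎

### D.2 Proof of Theorem 10

Let $X$ be a $c\varepsilon$-net of the query ball, so that $\log|X|=O(d\log(2/\varepsilon))$. Let $A$ be the matrix $c_k$.

Choose $\vartheta\in(0,\theta)$ with $2/(1+\vartheta)<a$, and use Lemma 8. If $\theta=0$, use $\Gamma_A(m)\le C\sqrt m$ instead. In either case $\Gamma_A(m)/m\le c\varepsilon$ for some $m=O(\varepsilon^{-a})$.

Lemma 9 gives error at most $2c\varepsilon n$ on $X$. The loss is Lipschitz in $x$ and the total weight is at most $2n$, so the error on the whole ball is $O(c\varepsilon n)$. The total loss is $\Omega(n)$, so for small $c$ the output is an $\varepsilon$-coreset. The matching lower bound is Theorem 7. ∎

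### D.3 Proof of Theorem 11

**The exponent.** The function $1/(1+e^{-Rz})$ is meromorphic, with poles at the odd multiples of $i\pi/R$. It is proportional to the derivative of $\ln(1+e^{Rz})$, and lenses are simply connected. So for both losses $\theta=\min\{1,\frac4\pi\arctan\frac\pi R\}$, and Theorem 10 applies.

**Running time.** Given $\vartheta<\theta$, choose $R'>R$ with $\vartheta<\theta(f,R')$. Apply Lemma 8 at radius $R'$, and substitute $tR/R'$ for $t$. The coefficients now decay geometrically, so we may truncate at degree $J=O(\log m)$ and keep the bound of that lemma.

For the resulting polynomial $h$, take
$$\phi_p=\bigoplus_{l\le J}\sqrt{a_l}\,p^{\otimes l},$$
where $(a_l)$ is the probability vector proportional to $(1+|h_0|,|h_1|,\dots,|h_J|)$. The block $l=0$ also represents the regularizer. The products $\phi_p\cdot\phi_q=\sum_la_l(p\cdot q)^l$ are easy to compute.

We sketch the tensor powers recursively, in the spirit of [1]. Let $y_0=1$ and $y_l=G_l(y_{l-1}\otimes p)$, where the $G_l$ are independent matrices from Fact 18. Set $G\phi_p=\bigoplus_l\sqrt{a_l}\,y_l$.

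On each block, $G$ is a product of at most $J$ linear maps of the form $G_l\otimes I$. Each of them applies $G_l$ to at most $d^J$ slices of a vector that is independent of $G_l$. Give each $G_l$ a suitable number $sL^{O(1)}$ of rows. By a union bound over the slices, each map then changes the squared norm by a factor within $1\pm\sqrt{\ell/s}/J$. By polarization, $G$ has the property in Fact 18, which is all that the error analysis in Appendix C uses. A precision of $L^{O(1)}$ bits suffices.

Finally, let $\Phi$ have the columns $\phi_q$, $q\in S_2$. The corrections to the weights are
$$\Phi^\top H^{-1}\hat r=(\Phi^\top\Phi/s+I/m)^{-1}(G\Phi)^\top Gr,$$
which requires solving one $s\times s$ linear system.

**Unbounded queries.** The lower bound of $2$ follows by letting $R\to\infty$. For the upper bound, take a uniform sample with total weight $n$. If $\|x\|^2\ge k/\varepsilon$, its relative error is at most $\varepsilon$, since the sigmoid lies in $[0,1]$. For smaller $x$, note that $c_k\ge\inf_{z\ge0}(f(-z)+z^2/k)>0$. Hoeffding's inequality on a net shows that $\varepsilon^{-2}L^{O(1)}$ points suffice. ∎

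### D.4 Proof of Theorem 12

Put $q=2/(1+\vartheta)$ and $\beta=\beta(\vartheta)$. Let $\|T\|_{S_q}$ be the $\ell_q$ norm of the singular values of $T$.

**Lemma 15.** For probability vectors $\nu$ on $X$ and $\lambda$ on $U$, let $T_\omega(x,p)=\sqrt{\nu(x)\lambda(p)}\,e^{i\omega p\cdot x/R}$. Then $\|T_\omega\|_{S_q}\le e^{\beta|\omega|}$ for all real $\omega$.

*Proof.* Pad $T=T_\omega$ with zeros to make it square. We have $T'=i\sum_jX_jTP_j$, where $X_j=\operatorname{diag}(x_j/R)$ and $P_j=\operatorname{diag}(p_j)$. Both $\sum_jX_j^2$ and $\sum_jP_j^2$ are at most $I$.

Write these Hermitian matrices in the left and right singular bases of $T$, and let $s_a$ be the singular values. Then
$$\frac d{d\omega}\|T\|_{S_q}^q=q\sum_{j,a,b}s_a^{q-1}s_b\operatorname{Re}\big(i(X_j)_{ab}(P_j)_{ba}\big).$$
The last factor is antisymmetric in $a,b$. The substitution $e^{2v}=(s_a/s_b)^q$ shows that
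$$|s_a^{q-1}s_b-s_b^{q-1}s_a|\le\beta(s_a^q+s_b^q).$$
So the derivative is, in absolute value, at most
$$\frac{q\beta}4\sum_{j,a,b}(s_a^q+s_b^q)\big(|(X_j)_{ab}|^2+|(P_j)_{ab}|^2\big)\le q\beta\|T\|_{S_q}^q .$$
Since $\|T_0\|_{S_q}=1$, the claim follows. ∎

**Discrepancy.** The classical sine transform of $1/\sinh$ and its integral give
$$\frac1{1+e^{-t}}=\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega,\qquad\ln(1+e^t)=\ln2+\frac t2+\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega .$$
Substitute $t=p\cdot x$ and multiply by $\sqrt{\nu(x)\lambda(p)}$.

For $\omega\le1$ the integrands are bounded in $S_1$, by their Taylor series and Fact 16(ii). For $\omega\ge1$ their $S_q$ norms are $O(e^{(\beta R-\pi)\omega})$, by Lemma 15. As $\beta R<\pi$, the weighted loss matrix has $S_q$ norm at most a constant, for all $d,\nu,\lambda$.

A matrix with $2N$ columns has $S_1$ norm at most $(2N)^{1-1/q}$ times its $S_q$ norm. By Fact 16(ii), the loss matrix of any $2N$ points therefore has $\gamma_2\le CN^{1-1/q}$.

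Pair up the points, and apply Fact 17 to the differences of paired columns. This selects one point from each pair. Doubling the weights of the selected points changes every loss in $X$ by at most $CN^{1-1/q}\sqrt{\log2|X|}$.

**Streaming.** Let $X$ be the net of Section D.2, and use the standard merge-and-reduce scheme, as in [13]. Level $i$ holds points of weight $2^i$. When it holds $2N$ points, they are halved and the survivors move to level $i+1$.

The total weight is preserved, and each of the $O(\log 2M)$ levels contributes error at most $CnN^{-1/q}\sqrt{\log2|X|}$. Hence $N=\varepsilon^{-q}L^{O(1)}$ suffices.

**Strictness.** For $v>0$, the map $z\mapsto\sinh(zv)/\cosh v$ sends the strip $|\operatorname{Re}z|<1$ into the unit disk and fixes $0$. It is periodic, so it is not injective. The map $\tan(\pi z/4)$ sends the same strip conformally onto the disk. By the Schwarz lemma,
$$\frac{\sinh\theta v}{\cosh v}<\tan\frac{\pi\theta}4=\frac\pi R .$$
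As $\theta<1$, the maximum over $v$ is attained, so $\beta(\theta)<\pi/R$. By continuity, some $\vartheta>\theta$ also satisfies $\beta(\vartheta)<\pi/R$. ∎

## E Known Results

**Fact 16 (Duality for $\gamma_2$; see [15]).**

(i) If $\langle D,B\rangle\le b\,\gamma_2(B)$ for all $B$, then there are probability vectors $\nu_0,\lambda_0$ with $|y^\top Dz|\le b\|y\|_{L_2(\nu_0)}\|z\|_{L_2(\lambda_0)}$ for all $y,z$.

(ii) $\gamma_2(B)$ is the maximum, over probability vectors $\nu,\lambda$, of the $S_1$ norm of the matrix $\sqrt{\nu(x)\lambda(p)}\,B(x,p)$.

**Fact 17 ([5]; see [16]).** For every real matrix $B$ with rows indexed by $X$, there is a sign vector $\sigma$ with $\|B\sigma\|_\infty\le C\gamma_2(B)\sqrt{\log2|X|}$.

**Fact 18 ([7]).** Let $G$ have $s\ge\ell$ rows and $N$ columns, with uniform $O(\ell)$-wise independent entries $\pm1/\sqrt s$. For fixed $y,z$, with probability at least $1-e^{-\ell}$,
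$$|Gy\cdot Gz-y\cdot z|\le C\sqrt{\ell/s}\,\|y\|\|z\|.$$
Such a matrix has a seed of $O(\ell\log(sN))$ bits.

**Fact 19 ([12]).** For $\eta\in(0,1)$ there is a linear sketch of $\log^{O(1)}(2|U|M/\eta)$ bits that returns a point whose law is within total variation distance $\eta$ of the uniform law on the multiset $P$. Its update and output times are polynomial in $1/\eta$ and $\log(2|U|M)$.

**Fact 20 (Matrix Chernoff bound [23]).** Consider $s$ i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $b$. Their average is at least $I/2$ with probability at least $1-Ne^{-s/(8b)}$.

**Fact 21 (Indexing [14]).** A randomized encoding of the subsets of an $N$-element set, from which any one membership can be decided with probability at least $2/3$, has $\Omega(N)$ bits.
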